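# CARDINALITY THRESHOLDS IN THE SUBDIFFERENTIAL FORMULA FOR LOWER SEMICONTINUOUS SUPREMA ON BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be a proper lower semicontinuous convex function on a Banach space $X$. We express, in terms of the faces of $\operatorname{dom}\psi$, the least number of proper convex functions that have supremum $\psi$ and violate the subdifferential formula of Hantoute, López, and Zălinescu. This number is $2$ if the affine hull of $\operatorname{dom}\psi$ is not $X$, and there is no violating family if $\operatorname{dom}\psi$ has an interior point. In the remaining case it is an uncountable regular cardinal, so countable families need no closure condition. For separable $X$ this cardinal lies between the additivity of Lebesgue measure and the bounding number. Both bounds are attained, and in a separable Hilbert space it always equals the first.

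**1. Introduction.** Let $X$ be a real Banach space, and let $\{f_i:i\in I\}$ be a nonempty family of proper convex functions on $X$ with proper supremum $\psi:=\sup_{i\in I}f_i$. We call the family a *representation* of $\psi$. Its members need not be lower semicontinuous (lsc). Hantoute, López, and Zălinescu [9, Theorem 4] proved that the closure condition

$$(1.1)\qquad \operatorname{cl}\psi(x)=\sup_{i\in I}\operatorname{cl}f_i(x)\quad\text{for each }x\in X$$

implies

$$(1.2)\qquad \partial\psi(x)=\bigcap_{L\in\mathcal F_x,\ \epsilon>0}\operatorname{cl}\Big(\operatorname{co}\bigcup_{i\in I_\epsilon(x)}\partial_\epsilon f_i(x)+\mathrm N_{L\cap\operatorname{dom}\psi}(x)\Big)\quad\text{for each }x\in\operatorname{dom}\psi.$$

Here $I_\epsilon(x):=\{i:f_i(x)\ge\psi(x)-\epsilon\}$, and $\mathcal F_x$ consists of the finite-dimensional subspaces containing $x$. Li and Ng [10] weakened (1.1) to

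$$(1.3)\qquad \operatorname{cl}\psi(x)=\sup_{i\in I}\operatorname{cl}f_i(x)\quad\text{for each }x\in\bigcup_{L\in\mathcal F_0}\operatorname{cl}(L\cap\operatorname{dom}\psi).$$

For lsc $\psi$, their Theorem 3.1 shows that (1.3) is also necessary for (1.2). Later formulas typically assume a condition of this kind or lower semicontinuity of the data [4, 7, 15], or else restrict the data to finite-dimensional sections of $\operatorname{dom}\psi$ [6]. The standard criteria for (1.1) require lsc data, a common point of continuity (with one exception allowed in a finite family), or a common relative interior point in finite dimensions; see [9, Corollary 9] and [7, Remark 2].

In [10, Examples 3.1 and 3.2], a sequence of functions violates (1.2) and a pair of functions violates (1.1). In both examples $\psi$ is lsc, but its domain is a single point. This suggests fixing the supremum and varying the family: *given a proper lsc convex function $\psi$, how many functions does it take to violate (1.2)?* Let $\kappa(\psi)$ be the least cardinality of a representation of $\psi$ for which (1.2) fails, with $\kappa(\psi):=\infty$ if there is none. The only earlier general information that we know of is that $\kappa(\psi)=\infty$ when $\psi$ is finite and continuous at some point [9].

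Our first main result, Theorem 3.1, computes $\kappa(\psi)$ from the faces of $\operatorname{dom}\psi$ and shows that (1.1) and (1.3) have the same threshold. In particular, all countable representations satisfy (1.2) if and only if $\operatorname{aff}(\operatorname{dom}\psi)=X$. No continuity, semicontinuity, or measurability of the data is involved, and domains without interior, such as the positive cone of $L^2$, are covered.

Our second main result, Theorem 3.3, estimates the threshold. In a separable Hilbert space it gives, for every proper lsc convex $\psi$,

$$(1.4)\qquad \kappa(\psi)=\begin{cases}2&\text{if }\operatorname{aff}(\operatorname{dom}\psi)\ne X,\\ \infty&\text{if }\operatorname{int}(\operatorname{dom}\psi)\neq\varnothing,\\ \operatorname{add}(\mathcal N)&\text{otherwise},\end{cases}$$

where $\operatorname{add}(\mathcal N)$ is the least number of Lebesgue null sets whose union is not null. In a general separable Banach space the third value lies between $\operatorname{add}(\mathcal N)$ and the bounding number $\mathfrak b$, and it equals $\mathfrak b$ if $\operatorname{dom}\psi$ is not Haar null.

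These estimates use the localization method of Bartoszyński [1]. His description of $\operatorname{add}(\mathcal N)$ by summable series amounts to computing the invariant $\beta$ defined below for the positive cone of $\ell^1$. Related estimates for other directed sets are in [8, 18].

Section 2 collects the facts that we quote and proves a sufficient condition for (1.1). Section 3 contains the two theorems, their corollaries, and examples.

**2. Notations and preliminary results.** We follow [20] for convex analysis. The closed unit ball of $X$ is $\mathbf B$, and closures in $X^*$ are weak\* closures. The indicator function, support function, and normal cone of a set $Z$ are $\delta_Z$, $\sigma_Z$, and $\mathrm N_Z$, and $\varnothing+Z=\varnothing$. The function $\operatorname{cl}f$, whose epigraph is the closure of that of $f$, may take the value $-\infty$. For $x\in\operatorname{dom}f$,

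$$\partial_\epsilon f(x):=\{x^*\in X^*: f(x)+\langle x^*,y-x\rangle\le f(y)+\epsilon\ \text{ for each }y\in X\}.$$

We write $|A|$ for the cardinality of $A$ and regard $\infty$ as larger than every cardinal. An infinite cardinal $\lambda$ is *regular* if a set of size $\lambda$ is never a union of fewer than $\lambda$ sets of size less than $\lambda$.

Let $\mathbb N:=\{0,1,\dots\}$. A sequence $\Phi=(\Phi(n))$ of finite subsets of $\mathbb N$ *localizes* $G\subseteq\mathbb N^{\mathbb N}$ if each $g\in G$ satisfies $g(n)\in\Phi(n)$ for all but finitely many $n$. The bounding number $\mathfrak b$ is the least size of a set $G$ that no such $\Phi$ localizes. The least size of a set of reals that is not Lebesgue null is denoted by $\operatorname{non}(\mathcal N)$. We need three known results.

(A) *If $h\in\mathbb N^{\mathbb N}$ tends to infinity, then $\operatorname{add}(\mathcal N)$ is the least size of a set $G\subseteq\mathbb N^{\mathbb N}$ that is not localized by any $\Phi$ with $|\Phi(n)|\le h(n)$ for all $n$.* This is Bartoszyński's theorem; see [2, Theorem 2.3.9] and, for this formulation, [3, Theorem 2.12].

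(B) A Banach space has the *Banach–Saks property* if every bounded sequence has a subsequence whose arithmetic means converge in norm. Uniformly convex spaces have this property, and it implies reflexivity. *If $X^*$ has it, then every weakly null sequence in $X^*$ has a subsequence $(x_n^*)$ such that*

$$(2.1)\qquad \sup_{v\in\mathbf B}\big|\{n:|\langle x_n^*,v\rangle|\ge\epsilon\}\big|\ \text{ is finite for each }\epsilon>0;$$

see [11, 14].

(C) A Borel subset $Z$ of a separable Banach space is *Haar null* if some Borel probability measure vanishes on every translate of $Z$. *A countable union of Haar null sets is Haar null* [5].

**2.1. Faces of generating sets.** A convex set $D\subseteq X$ will be called *generating* if $\operatorname{aff}D=X$. For any nonempty convex $D$ and $z\in D$, put

$$Y_D(z):=\{u\in X: z\pm\tau u\in D\text{ for some }\tau>0\}.$$

This is a linear subspace, and $z+Y_D(z)$ is the affine hull of the face of $D$ generated by $z$ (cf. [19]). By convexity,

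$$(2.2)\qquad Y_D(z)\subseteq Y_D(tz+(1-t)w)\quad\text{for any }z,w\in D\text{ and }t\in(0,1].$$

Define

$$\beta(D):=\min\{|A|: A\subseteq X,\ A\not\subseteq Y_D(z)\text{ for each }z\in D\},$$

with $\beta(D):=\infty$ if $Y_D(z)=X$ for some $z$. Translating $D$ does not change $\beta(D)$. We shall often use the fact that a closed bounded convex set contains all countable convex combinations of its points.

LEMMA 2.1. *Let $S\subseteq X$ be closed, bounded, convex, and generating.*

(i) *There is $\rho>0$ such that each $u\in\mathbf B$ admits $m(u)\in S$ with $m(u)\pm\rho u\in S$.*

(ii) *If $E\subseteq S$ and $|E|<\beta(S)$, then there is $z\in S$ such that each $y\in E$ satisfies*

$$(2.3)\qquad z\in\lambda y+(1-\lambda)S\quad\text{for some }\lambda\in(0,1).$$

(iii) *If $\operatorname{int}S\ne\varnothing$, then $\beta(S)=\infty$. Otherwise $\beta(S)$ is an uncountable regular cardinal.*

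*Proof.* (i) The multifunction $m\mapsto\{u:m\pm u\in S\}$ has a closed convex graph. Its range $\frac12(S-S)$ is absorbing because $S$ is generating. By the Robinson–Ursescu theorem [20, section 1.3], the range is a neighborhood of $0$.

(ii) Assume that $0\in S$. Choose $z_1\in S$ with $E\subseteq Y_S(z_1)$, and put $z:=z_1/2$. Then $Y_S(z)$ contains $E$ by (2.2), and it contains $z$ because $0,2z\in S$. Thus, for $y\in E$, there is $\tau>0$ with $w:=z-\tau(y-z)\in S$. Hence $z=(\tau y+w)/(1+\tau)$.

(iii) By Baire's theorem, $Y_S(z)=X$ if and only if $z\in\operatorname{int}S$. So $\beta(S)=\infty$ exactly when $\operatorname{int}S\ne\varnothing$. Given $u_1,u_2,\ldots\in\mathbf B$, put $z:=\sum_{n\ge1}2^{-n}m(u_n)$. Then $z\in2^{-n}m(u_n)+(1-2^{-n})S$, so $u_n\in Y_S(z)$ for each $n$ by (2.2). Therefore $\beta(S)>\aleph_0$.

For regularity, let $A=\bigcup_{j\in J}A_j$, where $J$ and all the $A_j$ have size less than $\beta(S)$. Choose $z_j\in S$ with $A_j\subseteq Y_S(z_j)$, and apply (ii) to $\{z_j:j\in J\}$. The resulting point $z$ satisfies $A\subseteq Y_S(z)$ by (2.2). So a set attaining the minimum in the definition of $\beta(S)$ is not such a union. □

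LEMMA 2.2. *Let $\psi$ be proper, lsc, and convex, let $x_0\in D:=\operatorname{dom}\psi$, and consider the closed bounded convex set*

$$(2.4)\qquad S:=\{y\in X:\|y-x_0\|\le1,\ \psi(y)\le\psi(x_0)+1\}.$$

*Then $\operatorname{aff}S=\operatorname{aff}D$ and $\beta(S)=\beta(D)$. Moreover, $S$ has empty interior if and only if $D$ does. If $X$ is separable, then $S$ is Haar null if and only if $D$ is.*

*Proof.* Convexity of $\psi$ gives $S\subseteq D\subseteq\bigcup_{n\ge1}(x_0+n(S-x_0))$. Together with Baire's theorem and (C), this proves everything except the equality $\beta(S)=\beta(D)$.

Clearly $Y_S(z)\subseteq Y_D(z)$ for $z\in S$. Conversely, let $z\in D$. For small $t>0$, the point $z':=x_0+t(z-x_0)$ satisfies both inequalities in (2.4) strictly, so $Y_D(z)\subseteq Y_D(z')=Y_S(z')$. Hence a set lies in some $Y_D(z)$ if and only if it lies in some $Y_S(z')$. □

LEMMA 2.3. *Let $X$ be separable or reflexive. Let $S$ be closed, bounded, convex, and generating, with $0\in S$ and $\operatorname{int}S=\varnothing$. Then there is a sequence $(x_n^*)$ in $X^*$ with*

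$$(2.5)\qquad \|x_n^*\|=1,\qquad x_n^*\xrightarrow{w^*}0,\qquad \sigma_S(x_n^*)\to0.$$

*Proof.* For any $x^*\in X^*$ and $\tau>0$,

$$(2.6)\qquad z\pm\tau u\in S\ \Longrightarrow\ \tau|\langle x^*,u\rangle|\le\sigma_S(x^*)-\langle x^*,z\rangle.$$

Let $F\subseteq X$ be finite. By Lemma 2.1(iii), $F\subseteq Y_S(z_1)$ for some $z_1\in S$. For $z:=z_1/2$ there is then $\tau>0$ with $z\pm\tau u\in S$ for all $u\in F\cup\{z\}$.

Given $\eta>0$, separate $S$ from a point outside $S$ at distance less than $\eta$ from $z$. This gives a unit functional $x^*$ with $\sigma_S(x^*)-\langle x^*,z\rangle\le\eta$. By (2.6), $|x^*|\le\eta/\tau$ on $F\cup\{z\}$, and so $0\le\sigma_S(x^*)\le\eta+\eta/\tau$.

Thus $(0,0)$ is in the weak\* closure of the bounded set $\{(x^*,\sigma_S(x^*)):\|x^*\|=1\}$. It is the limit of a sequence from this set, by weak\* metrizability of bounded sets if $X$ is separable, and by the Eberlein–Šmulian theorem if $X$ is reflexive. □

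The next lemma is not new: it is a special case of the work of Ravasini [16] on Haar null convex sets, which continues that of Matoušková [12]. We include a short proof of the version needed here.

LEMMA 2.4. *Let $X$ be separable, and let $S$ be closed, bounded, convex, generating, and not Haar null. Then there is $\delta>0$ such that each finite set $F\subseteq\delta\mathbf B$ admits $z\in S$ with $z+F\subseteq S$.*

*Proof.* Suppose not. Fix $k\ge1$, and take $\rho$ from Lemma 2.1. There is a finite set $F\subseteq2^{-k}\rho\mathbf B$ such that

$$(2.7)\qquad z+\tfrac1{2k}F\not\subseteq S\quad\text{for each }z\in S.$$

For $x\in X$, put $F_x:=F\cap(S-x)$. There is $z_x\in S$ with $z_x+\frac12F_x\subseteq S$. This is trivial if $F_x$ is empty. Otherwise pick $u_0\in F_x$ and $m\in S$ with $m-u_0\in S$, and take $z_x:=\frac12(x+m)=\frac12(x+u_0)+\frac12(m-u_0)$.

We claim that some probability measure $\nu_k$ on $F$ satisfies $\nu_k(F_x)\le1/k$ for all $x$. There are only finitely many sets $F_x$. So, if the claim fails, the minimax theorem gives points $x_j$ and convex coefficients $\lambda_j$ with

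$$p(u):=\sum\{\lambda_j:u\in F_{x_j}\}\ge1/k\quad\text{for each }u\in F.$$

Then $z:=\sum_j\lambda_jz_{x_j}\in S$ and $z+\frac12p(u)u\in S$ for each $u\in F$. By convexity, this contradicts (2.7).

Take independent random vectors $\xi_k$ with laws $\nu_k$. Their series converges absolutely; let $\mu$ be the law of its sum. Conditioning on all terms but the $k$th gives $\mu(S-x)\le1/k$ for all $x$ and $k$. Thus $S$ is Haar null, a contradiction. □

**2.2. Closures of supremum functions.** The closure of a convex function can be computed along segments ending at a point of continuity. The following lemma provides a substitute for such a point, by a convex series argument of the kind used in the open mapping theorem.

LEMMA 2.5. *Let $S$ be closed, bounded, convex, and generating, and let $f$ be a proper convex function that is bounded above on $S$. Let $x\in X$ and $r\in\mathbb R$ satisfy $\operatorname{cl}f(x)<r$. Then there is $y\in S$ such that, for every $z$ satisfying (2.3),*

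$$(2.8)\qquad f((1-t)x+tz)\le(1-t)r+tf(z)\quad\text{for each }t\in(0,1).$$

*Proof.* Let $M:=\sup_Sf$. For $n\ge1$, choose $x_n$ with $f(x_n)\le r$ and $\|x-x_n\|\le4^{-n}\rho$. By Lemma 2.1(i),

$$x-x_n=4^{-n}(a_n-b_n)\quad\text{for some }a_n,b_n\in S.$$

Put $y:=\sum_{n\ge1}2^{-n}b_n\in S$. Replacing the single term $b_n$ by $a_n$ in this series gives a point $y_n\in S$ with $y_n-y=2^n(x-x_n)$.

Let $z=\lambda y+(1-\lambda)w$, where $w\in S$ and $\lambda\in(0,1)$. Put $z_n:=\lambda y_n+(1-\lambda)w\in S$ and $t_n:=1/(1+\lambda2^n)$. Then $z_n-z=\lambda2^n(x-x_n)$, which can be written as

$$(1-t_n)x+t_nz=(1-t_n)x_n+t_nz_n.$$

Hence the convex function $\varphi(t):=f((1-t)x+tz)$ satisfies $\varphi(t_n)\le(1-t_n)r+t_nM$. For $t_n<t<1$ it follows that

$$\varphi(t)\le\frac{1-t}{1-t_n}\big((1-t_n)r+t_nM\big)+\frac{t-t_n}{1-t_n}f(z).$$

Letting $n\to\infty$ gives (2.8). □

In the next proposition, $\psi$ need not be lsc.

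PROPOSITION 2.6. *Let $\{f_i:i\in I\}$ be a representation of $\psi$, and let $J:=\{i:f_i\text{ is not lsc}\}$. Suppose that $S\subseteq\operatorname{dom}\psi$ is closed, bounded, convex, and generating, and that each $f_i$ with $i\in J$ is bounded above on $S$. If $|J|<\beta(S)$, in particular if $J$ is countable, then (1.1) holds.*

*Proof.* The inequality $\sup_i\operatorname{cl}f_i\le\operatorname{cl}\psi$ always holds. Let $x\in X$ and $r\in\mathbb R$ satisfy $\sup_i\operatorname{cl}f_i(x)<r$. For $i\in J$, let $y_i$ be the point given by Lemma 2.5 for $f_i$. By Lemma 2.1(ii), a single $z\in S$ satisfies (2.3) for all these $y_i$.

Thus (2.8) holds for each $f_i$ with $i\in J$. For $i\notin J$ it holds by convexity, since $f_i(x)<r$. Taking suprema, we obtain

$$\psi((1-t)x+tz)\le(1-t)r+t\psi(z)\quad\text{for each }t\in(0,1).$$

As $\psi(z)$ is finite, letting $t\downarrow0$ gives $\operatorname{cl}\psi(x)\le r$. □

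*Remark* 2.1. Adding two inequalities (2.8) instead shows that $\operatorname{cl}(f+g)=\operatorname{cl}f+\operatorname{cl}g$ whenever the convex functions $f$ and $g$ have proper closures and are bounded above on a common closed bounded convex generating set.

**3. The threshold for the subdifferential formula.** We first identify $\kappa(\psi)$ in an arbitrary Banach space.

THEOREM 3.1. *Let $\psi$ be a proper lsc convex function on $X$, and let $D:=\operatorname{dom}\psi$.*

(i) *If $D$ is not generating, then $\kappa(\psi)=2$.*

(ii) *If $D$ is generating, then $\kappa(\psi)=\beta(D)$. This is $\infty$ if $\operatorname{int}D\ne\varnothing$, and an uncountable regular cardinal otherwise.*

*Moreover, each representation with fewer than $\kappa(\psi)$ members satisfies (1.1). If $\kappa(\psi)\ne\infty$, there is a representation with $\kappa(\psi)$ members for which (1.3) fails and the right-hand side of (1.2) is empty at every $x\in D$.*

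*Proof.* Put $\theta:=\beta(D)$ if $D$ is generating, and $\theta:=2$ otherwise. The description of $\beta(D)$ in (ii) follows from Lemmas 2.1 and 2.2.

Each representation with fewer than $\theta$ members satisfies (1.1), and hence (1.2) by [9, Theorem 4]. This is trivial if $\theta=2$. If $D$ is generating, it follows from Proposition 2.6 and Lemma 2.2, because $f_i\le\psi\le\psi(x_0)+1$ on the set (2.4). Thus $\kappa(\psi)\ge\theta$.

It now suffices, when $\theta\neq\infty$, to construct a representation with $|I|=\theta$ and

$$(3.1)\qquad \operatorname{cl}f_i(x)\le\psi(x)-1\quad\text{for each }x\in D\text{ and }i\in I.$$

Indeed, (3.1) contradicts (1.3) because $\psi$ is lsc. Furthermore, if $i\in I_\epsilon(x)$ and $x^*\in\partial_\epsilon f_i(x)$, then the continuous function $f_i(x)-\epsilon+\langle x^*,\cdot-x\rangle$ minorizes $f_i$, so $\operatorname{cl}f_i(x)\ge\psi(x)-2\epsilon$. Under (3.1) this is impossible for $\epsilon<1/2$. So the right-hand side of (1.2) is empty throughout $D$, whereas $\partial\psi$ is nonempty on a dense subset of $D$ by the Brøndsted–Rockafellar theorem [20, section 3.1].

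Suppose first that $D$ is not generating. We adapt the pair of half-planes in [10, Example 3.2]. Choose a nonzero linear functional $\ell$, possibly discontinuous, that has a constant value $c$ on $D$. Choose $v$ with $\ell(v)=1$, and put $Px:=x-(\ell(x)-c)v$. Let $\chi$ be the convex function on $\mathbb R$ equal to $+\infty$ on $(-\infty,0)$, to $0$ at $0$, and to $-1$ on $(0,\infty)$. The functions

$$f_\pm(x):=\psi(Px)+\chi(\pm(\ell(x)-c))$$

are proper and convex. Both equal $\psi$ on the hyperplane $\{\ell=c\}$, and at each point outside it one of them is $+\infty$. Thus $\max\{f_+,f_-\}=\psi$. For $x\in D$ and $t>0$ we have $f_\pm(x\pm tv)=\psi(x)-1$, which gives (3.1).

Suppose next that $D$ is generating. Choose a set $\{u_\alpha:\alpha<\theta\}$ that is contained in no $Y_D(z)$. For each ordinal $\alpha<\theta$, define

$$(3.2)\qquad U_\alpha:=\{z\in D:u_\gamma\in Y_D(z)\text{ for all }\gamma\le\alpha\},\qquad f_\alpha:=\psi-\mathbf 1_{U_\alpha},$$

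where $\mathbf 1_U$ equals $1$ on $U$ and $0$ elsewhere. Each $U_\alpha$ is nonempty, since its definition involves fewer than $\beta(D)$ vectors. By (2.2),

$$(3.3)\qquad (1-t)x+tz\in U_\alpha\quad\text{for any }x\in D,\ z\in U_\alpha,\ t\in(0,1].$$

Hence $\mathbf 1_{U_\alpha}$ is concave on $D$, and $f_\alpha$ is proper and convex. Since $\bigcap_\alpha U_\alpha=\varnothing$, we have $\sup_\alpha f_\alpha=\psi$. Finally, for $x\in D$ and $z\in U_\alpha$, (3.3) gives

$$f_\alpha((1-t)x+tz)\le(1-t)\psi(x)+t\psi(z)-1.$$

Letting $t\downarrow0$ proves (3.1). □

*Remark* 3.1. The theorem shows that $\kappa(\psi)$ depends only on $\operatorname{dom}\psi$, and that (1.2) can be replaced by (1.1) or (1.3) in its definition. The family (3.2) is increasing, and all its members have domain $D$ and closure $\psi-1$.

COROLLARY 3.2. *For a proper lsc convex function $\psi$ on $X$, the following are equivalent:*

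(i) $\operatorname{aff}(\operatorname{dom}\psi)=X$.

(ii) *Each representation of $\psi$ with at most countably many non-lsc members satisfies (1.1) and (1.2).*

(iii) *Each representation of $\psi$ with two members satisfies (1.2).*

*Proof.* Proposition 2.6, applied to the set (2.4), gives (i)⇒(ii). The implication (ii)⇒(iii) is trivial, and (iii)⇒(i) follows from Theorem 3.1(i). □

We now estimate the uncountable values of the threshold.

THEOREM 3.3. *Let $\psi$ be a proper lsc convex function on $X$ whose domain $D$ is generating and has empty interior.*

(i) *If $X$ is separable or reflexive, then $\kappa(\psi)\le\mathfrak b$.*

(ii) *If $X^*$ has the Banach–Saks property, then $\kappa(\psi)\le\operatorname{add}(\mathcal N)$.*

(iii) *If $X$ is separable, then $\kappa(\psi)\ge\operatorname{add}(\mathcal N)$.*

(iv) *If $X$ is separable and $D$ is not Haar null, then $\kappa(\psi)=\mathfrak b$.*

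(v) *If $X$ is separable and $D$ is Haar null, then $\kappa(\psi)\le\operatorname{non}(\mathcal N)$.*

*Proof.* Let $S$ be the set (2.4), translated so that $0\in S$. By Lemma 2.2 and Theorem 3.1, $S$ is generating, has empty interior, and satisfies $\beta(S)=\kappa(\psi)$.

(i) Take $(x_n^*)$ as in (2.5). For each $g\in\mathbb N^{\mathbb N}$ there is $u_g\in X$ with

$$(3.4)\qquad |\langle x_{g(k)}^*,u_g\rangle|\ge\tfrac13\,4^{-k}\quad\text{for each }k\in\mathbb N.$$

To construct it, we choose signs as in [17]. Take $e_k\in\mathbf B$ with $\langle x^*_{g(k)},e_k\rangle\ge2/3$. Choose $s_k\in\{-1,1\}$ recursively so that $s_k\langle x^*_{g(k)},\sum_{j<k}s_j4^{-j}e_j\rangle\ge0$. Then $u_g:=\sum_js_j4^{-j}e_j$ satisfies

$$s_k\langle x^*_{g(k)},u_g\rangle\ge\tfrac23\,4^{-k}-\sum_{j>k}4^{-j}=\tfrac13\,4^{-k}.$$

For $z\in S$, the sets

$$\Phi_z(k):=\{n:\sigma_S(x_n^*)-\langle x_n^*,z\rangle\ge5^{-k}\}$$

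are finite by (2.5). If $u_g\in Y_S(z)$, then (2.6) and (3.4) show that $g(k)\in\Phi_z(k)$ for all large $k$.

Now let $G\subseteq\mathbb N^{\mathbb N}$ with $|G|<\beta(S)$. Some $Y_S(z)$ contains $\{u_g:g\in G\}$, and then $\Phi_z$ localizes $G$. Therefore $\beta(S)\le\mathfrak b$.

(ii) Here $X$ is reflexive. By (B), we may assume that the sequence used in (i) also satisfies (2.1). If $n\in\Phi_z(k)$, then

$$\sigma_S(x_n^*)\ge\tfrac12\,5^{-k}\quad\text{or}\quad|\langle x_n^*,z\rangle|\ge\tfrac12\,5^{-k}.$$

Since $S$ is bounded, (2.1) and (2.5) imply that $h(k):=k+\sup_{z\in S}|\Phi_z(k)|$ is finite. By the proof of (i), each $G$ with $|G|<\beta(S)$ is localized by a sequence of sets of sizes at most $h(k)$. As $h$ does not depend on $G$, (A) gives $\beta(S)\le\operatorname{add}(\mathcal N)$.

(iii) and (iv). Let $A\subseteq\mathbf B$, with $|A|<\operatorname{add}(\mathcal N)$ in case (iii) and $|A|<\mathfrak b$ in case (iv). In view of (i), it suffices to show that $A$ lies in some $Y_S(z)$.

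Let $(q_k)_{k\in\mathbb N}$ be dense in $\mathbf B$. Each $u\in\mathbf B$ has an expansion

$$u=\sum_{n\ge0}4^{-n}q_{g_u(n)}.$$

Indeed, start with $r_0:=u$, choose $g_u(n)$ with $\|r_n-q_{g_u(n)}\|\le1/4$, and put $r_{n+1}:=4(r_n-q_{g_u(n)})$.

There is a sequence $\Phi$ of nonempty finite sets that localizes $\{g_u:u\in A\}$. In case (iii) we may require $|\Phi(n)|\le2^n$, by (A). In both cases there are $\delta>0$ and $z_n\in S$ with

$$(3.5)\qquad z_n\pm\delta2^{-n}q_k\in S\quad\text{for each }n\in\mathbb N\text{ and }k\in\Phi(n).$$

In case (iii), take $\delta:=\rho$ and let $z_n$ be the average of the points $m(q_k)$, $k\in\Phi(n)$, from Lemma 2.1(i). In case (iv), $S$ is not Haar null by Lemma 2.2, so we take $\delta$ from Lemma 2.4 and apply that lemma to $\{\pm\delta2^{-n}q_k:k\in\Phi(n)\}$.

Put $z':=\sum_{n\ge0}2^{-n-1}z_n$. Given $u\in A$, choose $n_0$ with $g_u(n)\in\Phi(n)$ for $n\ge n_0$, and let $u':=\sum_{n\ge n_0}4^{-n}q_{g_u(n)}$. By (3.5),

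$$z'\pm\frac\delta2u'=\sum_{n<n_0}2^{-n-1}z_n+\sum_{n\ge n_0}2^{-n-1}\big(z_n\pm\delta2^{-n}q_{g_u(n)}\big)\in S.$$

Thus $u'\in Y_S(z')$. Since $\beta(S)>\aleph_0$, there is $z''\in S$ such that $Y_S(z'')$ contains all the $q_k$, and hence also $u-u'$. By (2.2), $A\subseteq Y_S(\frac12(z'+z''))$.

(v) By (C), the set $C:=\bigcup_{n\ge1}nS$ is Haar null. Let $\mu$ be a Borel probability measure vanishing on its translates. For each $z\in S$, the subspace $Y_S(z)$ lies in $\bigcup_{n\ge1}(C-nz)$ and is therefore $\mu$-null. The measure $\mu$ vanishes on points, so it is Borel isomorphic to Lebesgue measure on $[0,1]$. Hence some subset of $X$ of size $\operatorname{non}(\mathcal N)$ is not $\mu$-null, and no $Y_S(z)$ contains it. □

COROLLARY 3.4. *Let $X$ be separable and let $X^*$ have the Banach–Saks property; for instance, let $X$ be a separable Hilbert space or $L^p[0,1]$ with $1<p<\infty$. Then (1.4) holds for each proper lsc convex function $\psi$ on $X$.*

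*Proof.* Combine Theorem 3.1 with parts (ii) and (iii) of Theorem 3.3. □

*Remark* 3.2. The continuum hypothesis gives $\operatorname{add}(\mathcal N)=\aleph_1$, while Martin's axiom gives $\operatorname{add}(\mathcal N)=2^{\aleph_0}$ and is consistent with $2^{\aleph_0}>\aleph_1$ [2]. So, if the usual axioms of set theory (ZFC) are consistent, they do not decide whether (1.2) holds for every family of $\aleph_1$ proper convex functions whose supremum is the indicator function of the positive cone of $\ell^2$.

The inequality assumed in the next corollary is also consistent with ZFC [2, Chapter 7].

COROLLARY 3.5. *Assume that $\operatorname{non}(\mathcal N)<\mathfrak b$. A separable Banach space is reflexive if and only if it carries no proper lsc convex function $\psi$ with $\kappa(\psi)=\mathfrak b$.*

*Proof.* In a separable reflexive space, each closed convex set with empty interior is Haar null [12]. By Lemma 2.2 and Theorems 3.1 and 3.3(v), every $\psi$ then has $\kappa(\psi)=\infty$ or $\kappa(\psi)\le\operatorname{non}(\mathcal N)$.

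A separable nonreflexive space has a closed convex subset $C$ with empty interior that contains a translate of every compact set [13]. Such a set is generating. It is not Haar null, because every Borel probability measure charges some compact set. Thus $\kappa(\delta_C)=\mathfrak b$ by Theorem 3.3(iv). □

The first two examples below show that all the values allowed by Theorem 3.1 occur, and that both bounds in the separable case are attained. The third concerns the standing hypotheses.

*Example* 3.1. On $L^p[0,1]$, consider the entropy $\psi(x):=\int_0^1x\log x$ for $x\ge0$, with $\psi(x):=+\infty$ otherwise. It is convex, and lsc by Fatou's lemma. For $p=1$ its domain lies in the proper subspace $L\log L$, so $\kappa(\psi)=2$. For $p>1$ its domain is the positive cone. Hence $\kappa(\psi)=\operatorname{add}(\mathcal N)$ for $1<p<\infty$, and $\kappa(\psi)=\infty$ for $p=\infty$.

*Example* 3.2. The positive cone $C$ of $c_0$ has empty interior and contains a translate of every compact set. Hence $\kappa(\delta_C)=\mathfrak b$.

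Next, let $\lambda$ be any uncountable regular cardinal. Let $X$ be the Banach space of bounded real functions on $\lambda$ with bounded support, under the supremum norm, and let $C$ be its positive cone. Fewer than $\lambda$ elements of $X$ are supported in a common interval $[0,\alpha]$, so they lie in $Y_C(\mathbf 1_{[0,\alpha]})$. No $Y_C(z)$ contains all the unit vectors, since $z$ vanishes somewhere. Thus $\kappa(\delta_C)=\lambda$.

*Example* 3.3. Neither lower semicontinuity of $\psi$ nor completeness of $X$ can be omitted from Corollary 3.2. If $\ell$ is a discontinuous linear functional, then $\{\ell,-\ell\}$ represents $|\ell|$. On $\ell^1$ equipped with the $\ell^2$-norm, the functions

$$f_n(x):=\sum_{k\le n}|x_k|+\sum_{k>n}x_k$$

represent the lsc function $\|\cdot\|_1$. In both cases $\operatorname{dom}\psi$ is the whole space and $0\in\partial\psi(0)$. No data function has a continuous affine minorant, so the right-hand side of (1.2) is empty.

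**4. Conclusions.** For a proper lsc supremum on a Banach space, the domain alone determines how large a family must be before the closure condition becomes a restriction. This also bears on the device, discussed in [10, section 4], of replacing $f_i$ by $\hat f_i:=f_i+\delta_{\operatorname{cl}(\operatorname{dom}\psi)}$. It is observed there that the new family satisfies (1.1) if the original one satisfies that equality on $\operatorname{cl}(\operatorname{dom}\psi)$.

Suppose instead that $\psi$ is lsc and $\operatorname{aff}(\operatorname{dom}\psi)$ is closed. Applying Theorem 3.1 within this affine subspace shows that $\{\hat f_i\}$ satisfies (1.1) for every countable representation, with no further assumption. If, in addition, $\operatorname{dom}\psi$ has no relative interior point, then the family (3.2), constructed in that subspace, is unchanged by the restriction and violates (1.2). So the device repairs all countable families in this situation, but not all families.

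One separable case is not evaluated exactly. If $\operatorname{dom}\psi$ is generating and Haar null, and $X^*$ lacks the Banach–Saks property, we obtain only

$$\operatorname{add}(\mathcal N)\le\kappa(\psi)=\beta(\operatorname{dom}\psi)\le\min\{\mathfrak b,\operatorname{non}(\mathcal N)\}.$$

We leave open whether the first inequality can consistently be strict.
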